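# The Price of Orienting Protection Cycles in Capacitated Survivable Network Design

Claude

*Autonomous unpublished manuscript*

**In the directed cycle model of Rajan and Atamtürk, a network is protected against single edge failures by slack reserved on arbitrary directed cycles. A ring needs only two such cycles, one in each direction. We ask what is lost on a general network if, likewise, every cycle must follow one orientation of the edges or its reverse. We show that the optimal capacity cost on $n$ nodes grows by a factor $O(\log n)$. This bound is tight, even for planar networks of treewidth three with symmetric demands, when both the orientation and the routing are chosen freely. For series-parallel networks the factor is at most 8. If several orientations are allowed, the worst-case factor stays bounded exactly when their number grows at least as a fixed positive power of $n$.**

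**Keywords:** survivable network design; directed cycles; orientations; nowhere-zero flows; worst-case analysis

## 1. INTRODUCTION

A capacitated survivable network must carry given demands and keep enough spare capacity to restore them after any one edge fails. Rajan and Atamtürk [11] provide this capacity as slack on directed cycles with at least three arcs. The flow on an arc is protected by the cycles that traverse the opposite arc. Their integrated model, RFC, chooses the routing, the slack and the integer edge capacities together.

The cycles of an RFC solution need not be related to one another. On a ring, by contrast, all slack runs clockwise or counterclockwise. The generalized loop-back scheme of Médard et al. [9] carries this feature to mesh networks by using a digraph and its reverse. Rajan and Atamtürk discuss that scheme and observe that it leaves capacities and costs aside. This suggests a question about their model: *how much more does a design cost if all its cycles must follow a single orientation or its reverse?*

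The restriction is also attractive computationally. Once the orientation is fixed, the slack consists of two ordinary circulations, and the exponentially many cycle variables are not needed.\*

The restriction does not affect feasibility, because every 2-edge-connected graph has a strongly connected orientation [12]. If all protected edges need the same amount of slack, Seymour's 6-flow theorem [13] limits the loss to a constant factor. The closest earlier work that we know of is that of Chandrasekaran, Liu and Ravi [4], who give constant-factor approximations for minimum-cost nowhere-zero flows. There, too, all edges have the same lower bound. Chekuri et al. [5] treat unequal requirements for backup paths, and find a logarithmic gap between split and unsplit backup. They impose no orientation, whereas we impose one and allow splitting.

Let $\mathrm{OPT}$ be the optimal capacity cost of a feasible instance of RFC on a simple graph with $n$ nodes and $m$ edges. Let $\mathrm{OPT}_k$ be the optimal cost when the cycles are confined to $k$ freely chosen orientations and their reverses. We prove the following.

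1. Every instance satisfies $\mathrm{OPT}_1=O(\log n)\,\mathrm{OPT}$. There are planar instances of treewidth three, with symmetric demands, for which $\mathrm{OPT}_1=\Omega(\log n)\,\mathrm{OPT}$.
2. If the graph is series-parallel (has no $K_4$ minor), then $\mathrm{OPT}_1\le 8\,\mathrm{OPT}$.
3. For $k\ge2$ the worst-case ratio $\mathrm{OPT}_k/\mathrm{OPT}$ is $\Omega(\sqrt{\log n/\log k})$. For $k\ge(24\ln 4m)^2$ the ratio is $O(1+\log n/\log k)$.

The main contribution is the lower bound in the first statement. It also determines how far the 6-flow theorem extends, in terms of cost, to unequal lower bounds. If $w$ is a nonnegative combination of cycles, then the cheapest circulation $f$ with $|f|\ge w$ costs $\Theta(\log n)$ times as much as $w$ in the worst case.

Several tools come from elsewhere. Grouping requirements by magnitude is standard in network design [5, 6], and adding flows at geometric scales is standard for nowhere-zero flows [4, 13]. Recursive replacement of edges is familiar from metric embeddings [10]. The lower bound for $k\ge2$ adapts Lee and Naor's proof [8] of the Brinkman–Charikar theorem [3] on dimension reduction in $\ell_1$. That method gives only $\sqrt{\log n}$ for one orientation. To reach $\log n$, we use a different construction, in which evenly spread flow must change direction many times along a path.

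Section 2 defines the restricted model and relates it to circulations. The upper bounds are proved in Section 3 and the lower bounds in Section 4. Section 5 lists what remains open.

\* Pricing the cycle variables is described in [11] as a polynomial task. With arbitrary arc prices, however, it includes finding a negative cycle in a mixed graph, which is NP-complete [1]. Our proofs do not use pricing.

## 2. MODELS

### 2.1. Oriented Solutions

Let $G=(N,E)$ be a simple graph with capacity costs $h_e\ge0$ and a set of commodities. Each edge $e=[ij]$ gives two arcs $(ij)$ and $(ji)$. A solution of RFC consists of a multicommodity flow meeting the demands, a slack $z_C\ge0$ for each directed cycle $C$ with at least three arcs, and capacities $y_e\in\mathbb Z_+$. Write $x_{ij}$ for the total flow on $(ij)$, and let $z_{ij}=\sum_{C\ni(ij)}z_C$. The problem is to minimize $h\cdot y$ subject to

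$$x_{ij}\le z_{ji}\qquad\text{for all arcs }(ij),\tag{1}$$

$$x_{ij}+z_{ij}\le y_{[ij]}\qquad\text{for all arcs }(ij).\tag{2}$$

We omit routing costs, which are regarded as negligible in [11]. Our upper bounds leave the routing unchanged, so they also hold with nonnegative routing costs or with a routing fixed in advance.

A solution is *$k$-oriented* if there are orientations $D_1,\dots,D_k$ of $G$ such that every cycle with positive slack is a directed cycle of some $D_\ell$ or of its reverse. The least cost of such a solution is $\mathrm{OPT}_k$.

### 2.2. Slack as a Circulation

Fix a reference direction for each edge. A *circulation* is a function $f:E\to\mathbb R$, of arbitrary sign, that conserves flow at every node. A *$k$-circulation* is a function $f:E\to\mathbb R^k$ whose coordinates are circulations. A *sum of cycles* is a nonnegative combination of incidence vectors of undirected cycles.

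For any solution of RFC, the total slack $w_{[ij]}=z_{ij}+z_{ji}$ is a sum of cycles, and $w\le 2y$ by (2).

**Lemma 2.1.** *Let $(x,y,z)$ be a solution of RFC with total slack $w$.*

*(a) If the solution is $k$-oriented, then some $k$-circulation $f$ has $\|f_e\|_1=w_e$ for all $e$.*

*(b) Suppose that a $k$-circulation $f$ satisfies $\|f_e\|_1\ge w_e$ for all $e$ and vanishes where $w$ does. Then there is a $k$-oriented solution with the same routing and cost at most $2\,h\cdot y+\sum_e h_e\|f_e\|_1$.*

**Proof.** (a) Assign each cycle with positive slack to an orientation $D_\ell$ as in the definition, and reverse the cycle if it runs against $D_\ell$. The cycles assigned to $D_\ell$, weighted by their slack, now add up without cancellation. Their sum is the $\ell$th coordinate of $f$.

(b) Let $D_\ell$ orient the edges by the signs of the $\ell$th coordinate of $f$. Decompose that coordinate into directed cycles of $D_\ell$. They have at least three arcs because $G$ is simple. Reserve the resulting amount on each cycle and also on its reverse. Both arcs of $e$ then have slack $\|f_e\|_1\ge w_e$, so (1) holds. The capacities $y_e+\lceil\|f_e\|_1\rceil$ satisfy (2). They are at most $2y_e+\|f_e\|_1$, because $f_e\ne0$ implies $w_e>0$ and hence $y_e\ge1$. ■

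## 3. UPPER BOUNDS

In this section $w$ is a sum of cycles. We delete the edges of weight zero, so that all circulations constructed vanish where $w$ does. Each bound on $\mathrm{OPT}_k$ follows by applying Lemma 2.1(b) to an optimal solution. We use two known theorems.

- **Seymour [13].** Every bridgeless graph has an integer circulation $\gamma$ with $1\le|\gamma_e|\le5$ on all edges.
- **Jain [7].** Let integer requirements $r_{uv}\ge 0$ be given for pairs of nodes. Suppose that $\xi\in[0,1]^E$ gives weight at least $r_{uv}$ to every cut separating $u$ and $v$. Then some subgraph of cost at most $2\,h\cdot\xi$ has $r_{uv}$ edge-disjoint $u$–$v$ paths for every pair.

**Lemma 3.1.** *Let $b\ge11$, and let $G_j$ be finitely many bridgeless subgraphs indexed by distinct integers $j$. There is a circulation $f$ such that $|f_e|\ge b^j/2$ whenever $e\in G_j$, and $|f_e|\le5\sum_{j:\,e\in G_j}b^j$ for all $e$.*

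**Proof.** Let $\gamma^j$ be Seymour's circulation on $G_j$, extended by zero, and put $f=\sum_jb^j\gamma^j$. The upper bound is immediate. If $j$ is the largest index with $e\in G_j$, then $|f_e|\ge b^j-5b^j/(b-1)\ge b^j/2$. ■

### 3.1. One Orientation

**Theorem 3.2.** *There is a circulation $f$ with $|f|\ge w$ and $h\cdot|f|=O(\log m)\,h\cdot w$. Hence $\mathrm{OPT}_1=O(\log n)\,\mathrm{OPT}$.*

**Proof.** Let $H_j=\{e:11^j\le w_e<11^{j+1}\}$. For each integer $j$ with $H_j\neq\emptyset$, define

$$\xi^j_e=\begin{cases}\min\{1,\,2w_e/11^j\}&\text{if }w_e\ge 11^j/(2m),\\0&\text{otherwise.}\end{cases}$$

Consider a cut containing an edge $e\in H_j$. Every cycle through $e$ uses another edge of the cut, so the other edges have total $w$-weight at least $11^j$. Those with $\xi^j=0$ account for less than $11^j/2$. The other edges therefore have total $\xi^j$-weight at least 1. Since $\xi^j_e=1$, the cut has $\xi^j$-weight at least 2.

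Apply Jain's theorem with requirement 2 between the ends of each edge of $H_j$. Add $H_j$ to the resulting subgraph and delete all bridges. This gives a bridgeless subgraph $G_j\supseteq H_j$ of cost at most $3\,h\cdot\xi^j$.

Let $f$ be 22 times the circulation of Lemma 3.1 with $b=11$. For $e\in H_j$ we have $|f_e|\ge11^{j+1}>w_e$. Moreover,

$$h\cdot|f|\le330\sum_eh_e\sum_j11^j\xi^j_e.$$

In the inner sum, the terms with $11^j\le2w_e$ total at most $2.2\,w_e$. Every other nonzero term equals $2w_e$ and has $2w_e<11^j\le2mw_e$. There are at most $1+\log_{11}m$ such terms. ■

**Theorem 3.3.** *If $G$ has no $K_4$ minor, there is a circulation $f$ with $w\le|f|\le3w$. Hence $\mathrm{OPT}_1\le8\,\mathrm{OPT}$.*

**Proof.** We use induction on the number of edges, allowing loops and parallel edges. Edges of weight zero are deleted, so no node has degree one. If an edge remains, the graph has a loop, a node of degree two, or two parallel edges.

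A loop receives flow equal to its weight and is deleted. At a node of degree two, both edges have the same weight. We contract one of them, apply induction, and extend the circulation through the node.

Suppose that two parallel edges have weights $w_1\ge w_2$. Remove the cycle they form from the decomposition of $w$, and merge them into one edge. Its weight lies between $w_1-w_2$ and $w_1+w_2$. By induction it carries a flow whose absolute value $a$ lies between $w_1-w_2$ and $3(w_1+w_2)$. If $a\ge w_1+w_2$, split this flow in proportion to the weights. Otherwise send $a+w_2\in[w_1,3w_1]$ along the first edge and $w_2$ back along the second. ■

### 3.2. Many Orientations

**Theorem 3.4.** *If $k\ge(24\ln4m)^2$, there is a $k$-circulation $f$ with $\|f_e\|_1\ge w_e$ for all $e$ and*

$$\sum_eh_e\|f_e\|_1=O(1+\log m/\log k)\,h\cdot w.$$

*Hence $\mathrm{OPT}_k=O(1+\log n/\log k)\,\mathrm{OPT}$ for such $k$.*

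**Proof.** Let $\lambda_C$ be the coefficient of cycle $C$ in a decomposition of $w$. Put $b=\sqrt k\ge 11$ and $H_j=\{e:b^{j-1}<w_e\le b^j\}$. For each $j$ with $H_j\ne\emptyset$, let $\mathcal C_j$ consist of the cycles all of whose edges have weight at least $b^{j-1}/(2m)$. The coefficients of the other cycles sum to at most $b^{j-1}/2$.

For $\ell=1,\dots,k$, select each $C\in\mathcal C_j$ with probability $1-\exp(-\lambda_C/b^j)$, making all choices independently. Let $G_{\ell j}$ be the union of the selected cycles; it is bridgeless. The $\ell$th coordinate of $f$ is $12/k$ times the circulation that Lemma 3.1 gives for the family $(G_{\ell j})_j$.

An edge $e\in H_j$ lies in $G_{\ell j}$ with probability at least

$$1-\exp\bigl(-w_e/(2b^j)\bigr)\ge w_e/(3b^j).$$

The number of such indices $\ell$ is thus binomial with mean $\mu\ge kw_e/(3b^j)\ge b/3$. By the Chernoff bound, it falls below $\mu/2$ with probability at most $\exp(-\mu/8)\le1/(4m)$. Each such index contributes at least $6b^j/k$ to $\|f_e\|_1$. So with probability at least $3/4$, we have $\|f_e\|_1\ge w_e$ for all $e$.

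Any edge $e$ lies in $G_{\ell j}$ with probability at most $\min\{1,w_e/b^j\}$, and never does if $b^{j-1}>2mw_e$. Therefore

$$\mathbb E\|f_e\|_1\le60\sum_{j:\ b^{j-1}\le2mw_e}\min\{b^j,w_e\}=O(1+\log_bm)\,w_e.$$

By Markov's inequality, the cost of $f$ is at most twice its expectation with probability at least $1/2$. Some outcome has both properties. ■

## 4. LOWER BOUNDS

We build networks in which long cycles protect many edges at once, but cancel on those edges when they are added into one circulation.

### 4.1. Combs

A *unit network* $\Gamma$ is a graph with terminals $s$ and $t$ and edge costs $h\ge0$, such that the distance from $s$ to $t$ under $h$ is 1. It comes with a random shortest $s$–$t$ path, and $w_e$ denotes the probability that this path uses $e$. Thus $h\cdot w=1$. Certain edges of cost zero are called *spine edges*, and each has a *rate* $\rho_e$.

The simplest unit network is one edge of cost 1, with no spine edges. All others used here arise from it by two operations.

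*Series composition.* Take unit networks and positive weights $\pi_j$ summing to 1. Multiply the costs and rates of the $j$th network by $\pi_j$, join the networks end to end, and concatenate their random paths.

*Comb.* Take a unit network $\Gamma'$ and positive integers $M$ and $L$. Put $R=2LM$. The word

$$(s^L\,t^{2L}\,s^L)^M$$

has $M$ *periods* and contains each letter $R$ times. Form a path $v_1,\dots,v_{2R}$, the *spine*, whose edges are spine edges of cost 0 and rate 1. If the $i$th letter is $s$, join $s$ to $v_i$ by a *rung*; otherwise join $v_i$ to $t$ by a rung. Each rung is a separate copy of $\Gamma'$ with costs and rates halved. The random path picks an $s$-rung and a $t$-rung uniformly and independently, follows their random paths, and connects them along the spine.

For every $\Gamma$ built in this way, the graph $\Gamma+[st]$ is planar and has treewidth at most three. For a comb with single edges as rungs, draw $s$ above the spine and $t$ below it, and use the bags $\{s,t,v_r,v_{r+1}\}$. For single edges in series, the graph is a cycle. Replacing an edge by a previously built network is a 2-sum, which preserves both properties.

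Let $f:E\to\mathbb R^k$ be an $s$–$t$ flow in $\Gamma$ of value $a\in\mathbb R^k$, with no sign restrictions. Writing $u^+=\max\{u,0\}$, define

$$\Psi(f)=\sum_eh_e\|f_e\|_1+\sum_{e\text{ spine}}\rho_e\,(w_e-\|f_e\|_1)^+.$$

Let $c_\Gamma(a)$ be the infimum of $\Psi$ over flows of value $a$. The first sum will account for slack. The second will account for demand that must take a detour because its own edge is insufficiently protected.

**Lemma 4.1.** *Let $\Gamma$ be built as above, with at least one spine edge. There is an instance of RFC on $\Gamma+[st]$, with symmetric demands and $\mathrm{OPT}>0$, such that for every $k$*

$$\mathrm{OPT}_k\ge\Bigl(\inf_{a\in\mathbb R^k}c_\Gamma(a)\Bigr)\mathrm{OPT}.$$

**Proof.** The terminals of $\Gamma$ are nonadjacent, so $\Gamma+[st]$ is simple. Give $[st]$ cost 0 and weight $w_{[st]}=1$. Choose an integer $Q>0$ such that all numbers $Qw_e/2$ are integers. For each spine edge $e$, create a demand of $Qw_e/2$ in each direction between its ends. The edges of cost zero form a forest, so every cycle has positive cost and $\mathrm{OPT}>0$.

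Route each demand on its own edge. Close each possible random path by $[st]$, and reserve $Q/2$ times its probability on this cycle in each direction. Both arcs of every edge $e$ receive slack $Qw_e/2$. Capacity $Qw_e$ on spine edges and $Qw_e/2$ on the others is sufficient. Hence $\mathrm{OPT}\le Q/2$.

Now take any $k$-oriented solution, with $f$ as in Lemma 2.1(a). For $e=[ij]$ put $X_e=x_{ij}+x_{ji}$. Constraints (1) and (2) give

$$X_e\le\|f_e\|_1,\qquad 2y_e\ge X_e+\|f_e\|_1.$$

Let $e$ be a spine edge. Of its total demand $Qw_e$, at least $(Qw_e-\|f_e\|_1)^+$ travels on paths avoiding $e$. Such a path leaves one of the two pieces into which $e$ divides its spine, and enters the other. It therefore traverses two rungs of that comb from end to end, and has length at least $\rho_e$. Summing over the commodities,

$$h\cdot X\ge\sum_{e\text{ spine}}\rho_e\,(Qw_e-\|f_e\|_1)^+.$$

The restriction of $f/Q$ to $\Gamma$ is an $s$–$t$ flow, and we have shown that $2\,h\cdot y\ge Q\,\Psi(f/Q)$. ■

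We record how $\Psi$ behaves under the two operations. Since the terminals are at distance 1, we always have

$$c_\Gamma(a)\ge\|a\|_1.\tag{3}$$

In a series composition, every part carries a flow of the same value $a$, and $\Psi$ is the $\pi$-weighted average of its values on the unscaled parts.

In a comb, let $a_i/R$ be the flow through rung $i$, measured away from $s$ or toward $t$. The $a_i$ average to $a$ over the $s$-rungs, and also over the $t$-rungs. Put $\sigma_i=1$ for an $s$-rung and $\sigma_i=-1$ for a $t$-rung. The flow from $v_r$ to $v_{r+1}$ is

$$g_r=\frac1R\sum_{i\le r}\sigma_ia_i.\tag{4}$$

Write $w_r$ for the weight of this edge. Within a rung, the weights of $\Gamma'$ are divided by $R$, and its costs and rates by 2. Consequently,

$$\Psi(f)\ge\frac1{2R}\sum_{i=1}^{2R}c_{\Gamma'}(a_i)+\sum_{r=1}^{2R-1}(w_r-\|g_r\|_1)^+.\tag{5}$$

**EXAMPLE 1.** Let $M=L=1$, so that the word is $stts$. The random path uses the middle spine edge with probability $w_2=1/2$, equally often in each direction. The flow on that edge is $g_2=(a_1-a_2)/2$. An evenly spread flow, however large, leaves it unprotected.

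### 4.2. One Orientation

Here $k=1$. In a comb with many periods, an evenly spread flow changes direction along the spine in every period. Each change either leaves a spine edge with little flow or requires a large flow in one rung. Avoiding the changes requires spreading the flow unevenly. A comb with suitable parameters makes all of these options costly for one range of flow values, and we place combs for all ranges in series.

We measure unevenness by the even function $\varphi$ with $\varphi(0)=0$ and

$$\varphi'(u)=\tfrac12\bigl(1-(1+u)^{-1/6}\bigr)\qquad(u\ge0).$$

It satisfies $0\le\varphi(u)\le|u|/2$ and $\varphi''(u)=\frac1{12}(1+|u|)^{-7/6}$. For a flow of value $a$ in a comb, define

$$T=\frac1{2R}\sum_i\varphi(a_i)-\varphi(a)+\sum_r(w_r-|g_r|)^+.$$

By convexity, $T\ge0$.

**Lemma 4.2.** *Let $j\ge1$, and consider a comb with $M=4^j$ and $L=8M^2$. Suppose that $64^{j-1}\le|a|\le64^j$, or that $j=1$ and $|a|\le1$. Then every flow of value $a$ has $T\ge2^{j-23}$.*

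**Proof.** Put $A=M^3=64^j$ and $\kappa=2^{-j}/44$. Note that $R=16A$. If $|u-a|\le A$, then $1+|u|\le3A$. Since $12\cdot3^{7/6}<44$, it follows that $\varphi''(u)\ge\kappa/A$ on this interval.

Let $\theta(u)=u^2/(2A)$ for $0\le u\le A$, and $\theta(u)=u-A/2$ for $u\ge A$. This function is convex and increasing. Integrating the bound on $\varphi''$ twice, and using $\varphi''\ge0$ elsewhere, gives

$$\varphi(u)\ge\varphi(a)+\varphi'(a)(u-a)+\kappa\,\theta(|u-a|)\qquad\text{for all }u.$$

Because the $a_i$ average to $a$, we obtain

$$T\ge\frac{\kappa}{2R}\sum_i\theta(|a_i-a|)+\sum_r(w_r-|g_r|)^+.\tag{6}$$

Let $\Delta=\frac1{2R}\sum_i|a_i-a|$.

*Case 1.* $\Delta\ge A/(256M)$. Jensen's inequality and (6) give

$$T\ge\kappa\,\theta\bigl(A/(256M)\bigr)=2^{-17}\kappa A/M^2=2^{-17}\kappa M.$$

*Case 2.* $\Delta<A/(256M)$. Let $\bar g_r=\frac aR\sum_{i\le r}\sigma_i$ be the spine flow under even spreading. By (4),

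$$|g_r-\bar g_r|\le2\Delta<A/(128M).\tag{7}$$

Fix a period $q$ with $M/4<q\le3M/4$. Consider the $2L+1$ consecutive spine edges incident to the nodes of its block $t^{2L}$. For any of these edges, the fraction of $s$-rungs on its left is $\alpha=(q-\frac12)/M\in[\frac14,\frac34]$. If $\beta$ is the fraction of $t$-rungs on its left, then

$$w_r=\alpha(1-\beta)+(1-\alpha)\beta\ge1/4.$$

On the first, middle and last of these edges, $\bar g_r$ equals $a/(2M)$, $0$ and $-a/(2M)$, respectively.

We claim that these edges and the rungs between them contribute at least $\kappa/16$ to the right-hand side of (6). If one of the edges has $|g_r|\le1/8$, it contributes at least $1/8$, which is enough. This always happens for $j=1$: then $A/(128M)=1/8$, and (7) applies to the middle edge.

Otherwise $j\ge2$, so $|a|/(2M)\ge A/(128M)$. By (7), the flows on the first and last edges have opposite signs. Two consecutive edges therefore carry flows of opposite signs, each exceeding $1/8$ in absolute value. By (4), the rung $i$ between them has $|a_i|>R/4=4A$. Thus

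$$\theta(|a_i-a|)\ge\theta(3A)>2A=R/8,$$

and this rung contributes at least $\kappa/16$. The claim follows.

There are $M/2$ such periods, and they involve distinct edges and rungs. Hence $T\ge\kappa M/32$.

In both cases $T\ge2^{-17}\kappa M$, and $\kappa M=2^j/44>2^{j-6}$. ■

**Theorem 4.3.** *For every integer $d\ge1$ there is an instance of RFC with symmetric demands, on a planar graph of treewidth at most three with at most $2^{13d}+1$ nodes, such that*

$$\mathrm{OPT}_1\ge2^{-24}\,d\cdot\mathrm{OPT}>0.$$

*Hence the worst-case ratio $\mathrm{OPT}_1/\mathrm{OPT}$ over networks with at most $n$ nodes is $\Theta(\log n)$.*

**Proof.** Let $\Gamma_0$ be a single edge. Define $\Gamma_d$ as the series composition of $d$ combs, with weights $\pi_j=2^{-j}$ for $j<d$ and $\pi_d=2^{1-d}$. The $j$th comb has $M=4^j$ and $L=8M^2$, and its rungs are copies of $\Gamma_{d-j}$. The weights sum to 1 and satisfy

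$$\pi_j\ge2^{-j},\qquad\sum_{j=1}^dj\,\pi_j=\sum_{j=1}^d2^{1-j}<2.\tag{8}$$

Let $m_d$ be the number of edges of $\Gamma_d$. The $j$th comb has $32\cdot64^j$ rungs and fewer edges on its spine. By induction $m_d\le2^{13d}$, since

$$m_d\le\sum_{j=1}^d64^{j+1}m_{d-j}\le2^{13d}\cdot64\sum_{j\ge1}2^{-7j}<2^{13d}.$$

As $\Gamma_d$ is connected, it has at most $2^{13d}+1$ nodes.

Put $\delta=2^{-24}$. We show by induction on $d$ that

$$c_{\Gamma_d}(a)\ge\varphi(a)+\delta d\qquad\text{for all }a\in\mathbb R.\tag{9}$$

By (3), $c_{\Gamma_d}(a)\ge\varphi(a)+|a|/2$. This proves (9) when $d=0$, and also when $|a|>64^d$.

In the remaining case, take a flow $f$ of value $a$, and let $T_j$ be the value of $T$ in the $j$th comb. By (5) and the induction hypothesis,

$$\Psi(f)\ge\sum_{j=1}^d\pi_j\bigl(\varphi(a)+\delta(d-j)+T_j\bigr).$$

Some $j\in\{1,\dots,d\}$ satisfies the hypothesis of Lemma 4.2. For that index, $\pi_jT_j\ge2^{-23}=2\delta$. All other $T_j$ are nonnegative. Using (8),

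$$\Psi(f)\ge\varphi(a)+\delta d-2\delta+2\delta,$$

which proves (9). Since $\varphi\ge0$, Lemma 4.1 gives the required instance. The matching upper bound is Theorem 3.2. ■

On $\Gamma_d+[st]$, the vector $w$ is a sum of cycles of cost 1. A circulation with $|f|\ge w$ makes the second sum in $\Psi$ vanish, so (9) gives $h\cdot|f|\ge\delta d$. The statement about circulations in Theorem 3.2 is therefore tight as well.

Zero costs are not essential. Adding a sufficiently small positive amount to every cost does not decrease $\mathrm{OPT}_1$, and it changes the cost of the solution exhibited in Lemma 4.1 arbitrarily little.

### 4.3. Many Orientations

With several coordinates, the spine flow can turn around without passing near zero, so Lemma 4.2 does not apply. We iterate Example 1 instead and use uniform convexity, following [8]. We need the inequality [2]

$$\|a+u\|_p^2+\|a-u\|_p^2\ge2\|a\|_p^2+2(p-1)\|u\|_p^2\qquad(1<p\le2).\tag{10}$$

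**Theorem 4.4.** *For every integer $d\ge1$ there is an instance of RFC with symmetric demands, on a planar graph of treewidth at most three with $2\cdot4^d$ edges, such that for all $k\ge3$*

$$\mathrm{OPT}_k\ge\sqrt{\frac{d}{4000\ln k}}\ \mathrm{OPT}>0.$$

**Proof.** Let $\Lambda_0$ be a single edge, and let $\Lambda_i$ be the comb with $M=L=1$ whose rungs are copies of $\Lambda_{i-1}$. Then $\Lambda_d$ has $2\cdot4^d-1$ edges. We apply Lemma 4.1 to it. Put

$$p=1+\frac1{\ln k},\qquad K=\sqrt{\frac d{250\ln k}},\qquad\eta=\frac{p-1}{1000K}.$$

The claimed ratio is $K/4=\eta d$. We may assume $K\ge1$, because $\mathrm{OPT}_k\ge\mathrm{OPT}$. On $\mathbb R^k$, Hölder's inequality gives $\|u\|_p\le\|u\|_1\le\frac{11}4\|u\|_p$.

Let $\psi(a)=\|a\|_p^2/(4K)$ if $\|a\|_p\le K$, and $\psi(a)=\|a\|_p/2-K/4$ otherwise. This function is convex, and $0\le\psi(a)\le\|a\|_p/2$. It suffices to prove that

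$$c_{\Lambda_i}(a)\ge\psi(a)+\eta i\qquad(0\le i\le d).$$

This follows from (3) if $i=0$ or $\|a\|_p\ge K/2$. So let $i\ge1$ and $\|a\|_p<K/2$. For a flow of value $a$, write $a_1,a_4=a\pm u$ and $a_2,a_3=a\pm v$. Then $g_2=(u-v)/2$ and $w_2=1/2$. By (5) and induction, we need only show that

$$\frac{\psi(a+u)+\psi(a-u)+\psi(a+v)+\psi(a-v)}4+\Bigl(\frac12-\|g_2\|_1\Bigr)^+\ge\psi(a)+\eta.\tag{11}$$

If $\|g_2\|_1\le1/4$, this follows from convexity and $\eta\le1/4$.

Otherwise one of $u$ and $v$, say $u$, has $\|u\|_1>1/4$, and so $\|u\|_p>1/11$. Shrinking $u$ to $\ell_p$-norm $1/11$ cannot increase $\psi(a+u)+\psi(a-u)$, by convexity. After shrinking, both arguments have $\ell_p$-norm at most $K$. Hence (10) yields

$$\psi(a+u)+\psi(a-u)\ge2\psi(a)+\frac{p-1}{242K}.$$

The two terms with $v$ sum to at least $2\psi(a)$. Since $4\cdot242<1000$, inequality (11) follows. ■

The case $k=2$ is covered by $\mathrm{OPT}_2\ge\mathrm{OPT}_3$. For fixed $\alpha\ge1$ and large $n$, a guaranteed factor $\alpha$ thus requires $n^{\Omega(1/\alpha^2)}$ orientations. Conversely, for fixed $0<\varepsilon\le1$ and large $n$, Theorem 3.4 achieves a factor $O(1/\varepsilon)$ with $\lceil n^\varepsilon\rceil$ orientations.

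## 5. CONCLUSIONS

The freedom to direct protection cycles independently of one another is worth a factor $\Theta(\log n)$ in capacity cost in the worst case. The full factor appears on planar networks of treewidth three, whereas it is constant at treewidth two. A constant factor on all networks requires, and is achieved by, polynomially many orientations.

These results concern the order of growth. We have not optimized the constants, and the lower bounds say little about networks of practical size.

For $k\ge2$ our bounds do not match in general. In particular, the worst-case price of two orientations lies between orders $\sqrt{\log n}$ and $\log n$. It also remains open whether $\mathrm{OPT}_1$ can be approximated within a constant factor when the routing is given. Theorem 4.3 shows that the optimal cost with unrestricted cycles is too weak a lower bound to certify such a guarantee.
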